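# A Short Proof of a Corrected Risk Bound for Conditional Sparse Coding

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional sparse coding fits grouped multivariate regressions using a shared dictionary of low rank $q\times p$ matrices. The main theorem of Xu & Lafferty (2012) asserts that its excess risk in every group is of order $\sqrt{(p+q)\log(GK)/n}$, where $G$ is the number of groups, $K$ the dictionary size and $n$ the sample size. We show that this statement is false, so no proof at its stated strength exists. We give a short proof of a corrected version, using one matrix identity and one covering argument. The corrected rate has $pq$ in place of $p+q$. It holds on average over the groups, and for every group after one extra encoding step. Counterexamples show that both changes are needed. We also give conditions under which the original inequality holds.

## 1. Introduction

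In grouped multivariate regression, each of $G$ groups has its own coefficient matrix. Xu & Lafferty (2012), henceforth XL, estimate these matrices as sparse combinations
$$\widehat B^{(g)}=\sum_{k=1}^K\alpha^{(g)}_kD_k$$
of shared dictionary entries. Their algorithm starts from random rank one entries and alternates between fitting the coefficients and fitting the dictionary. Their main result, Theorem 5.2, says that this is about as accurate as separate low rank regressions whenever the coefficients have small $\ell_1$ norm.

That theorem cannot be proved as stated, for three reasons.

1. **Scale.** If the dictionary entries or the regression matrices are very small, the penalty forces all coefficients to zero.
2. **Dimension.** Even at unit scale, the algorithm can return zero for sample sizes almost as large as $pq$.
3. **Averaging.** The algorithm decreases an average over groups, and it can sacrifice one group to do so.

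We prove what survives. If the initial dictionary has at least a constant times $pq\log K$ entries, it represents every matrix exactly, so we can compare the output directly with the true regression matrix. If it has fewer, comparing with zero is enough. This dichotomy removes the need for XL's greedy sparse approximation, their oracle coefficients, their second uniform deviation bound, and any assumption on rank.

Section 5 contains the bounds and their proofs. Section 6 contains the counterexamples, which the proofs do not use.

## 2. Related Work

The closest work is XL, and we know of no later proof or correction of their theorem. We refer to the arXiv version, which contains proof sketches but not the appendix it mentions. Two ideas come from that paper. One is to compare the output with the initial dictionary. The other is to control the empirical risk through the sample covariance, following Greenshtein & Ritov (2004). We use none of XL's results.

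Maurer, Pontil & Romera-Paredes (2013) bound the task-averaged risk of a related method. They compare a global empirical minimizer with the best dictionary. Here the comparison is with unrestricted regression, and global optimality is not assumed.

Our covering argument is the standard way to show that a random polytope contains a ball; see Gluskin (1988), Litvak et al. (2005) and Mendelson (2019). We need only a crude form and prove it in full. Section 5.2 adapts the optimality argument for factorized nuclear norm problems of Bach, Mairal & Ponce (2008) and Haeffele & Vidal (2017). Section 6.2 uses the polynomial construction of limited independence (Joffe, 1974).

## 3. Problem Formulation

Group $g$ supplies $n$ independent copies of $(X^{(g)},Y^{(g)})\in\mathbb R^p\times\mathbb R^q$. As in XL, different groups may be dependent and may share a design. Let
$$R_g(B)=\mathbb E\|Y^{(g)}-BX^{(g)}\|_2^2,$$
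let $\widehat R_g$ be the corresponding sample average, and let $B^{*(g)}$ minimize $R_g$. The excess risk of the estimate is
$$\mathcal E_g=R_g(\widehat B^{(g)})-R_g(B^{*(g)}).$$

For matrices, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms, and $\langle A,B\rangle=\operatorname{tr}(A^{\mathsf T}B)$.

## 4. Conditional Sparse Coding

Fix $\lambda\ge0$ and $0<\tau\le1$. A dictionary is *feasible* if $\|D_k\|_*\le\tau$ for all $k$. XL's further constraint $\|D_k\|_2\le1$ is then automatic. Put
$$F_g(D,a)=\widehat R_g\Big(\sum_k a_kD_k\Big)+\lambda\|a\|_1 .$$

**Algorithm 1 (XL).** Start from a random rank one dictionary $D^{\rm init}$. Alternately minimize $G^{-1}\sum_gF_g(D,\alpha^{(g)})$ over $\alpha$ (the *encoding step*) and over feasible $D$ (the *learning step*).

XL's text leaves the initial distribution and the treatment of ties open. We take
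$$D_k^{\rm init}=\tau W_k,\qquad W_k=u_kv_k^{\mathsf T},$$
with all $u_k,v_k$ independent, uniform on their unit spheres, and independent of the data. If the learning step has several minimizers, we take the one nearest to the current dictionary. Our upper bounds do not use this tie rule.

Let $F_g^{\rm init}=\min_aF_g(D^{\rm init},a)$. We say that $(D,\alpha)$ *improves on* a nonempty set $S$ of groups if
$$\sum_{g\in S}F_g(D,\alpha^{(g)})\le\sum_{g\in S}F^{\rm init}_g .$$
From the first encoding step onward, Algorithm 1 improves on the set of all groups.

**A safeguard.** After the algorithm stops, one can encode once more using the $2K$ learned and initial entries together. The result improves on every singleton $\{g\}$.

## 5. Theoretical Analysis

We use the following assumptions.

A1. Each $(X^{(g)},Y^{(g)})$ is centered Gaussian, with covariance of spectral norm at most $\sigma$.

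A2. For all $g$, $\|B^{*(g)}\|_*\le L$, where $L\ge1$.

A3. $n\ge p+q$.

These are XL's assumptions, except that we drop their rank bound $r$ and require $L\ge1$. Constants $C$ depend only on $\sigma$. Write
$$\delta=\sqrt{\frac{(p+q)\log(GK)}n},\qquad M_g=\max\big(L,\|\alpha^{(g)}\|_1\big).$$

XL's Theorem 5.2 asserts that if $K\ge\max(n,r(p+q))$, $\lambda\le\sqrt{(\log K)/n}$ and $\tau\le1$, then with probability at least $1-1/K$ the output of Algorithm 1 satisfies
$$\mathcal E_g\le CM_g^2\,\delta\qquad\text{for all }g. \tag{XL}$$
Their display omits the group index on $\alpha$, and we take it from their accompanying discussion. Our single-group counterexamples do not depend on this reading.

### 5.1. Pessimistic Analysis

The main theorem assumes nothing about the output except that it improves on the initial dictionary.

**Theorem 5.1.** *Assume A1–A3, $K\ge n$ and $\lambda\le\sqrt{(\log K)/n}$. With probability at least $1-1/K$, the following holds for every feasible dictionary $D$ of any size, every $\alpha$, and every set $S$ on which $(D,\alpha)$ improves:*
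$$\frac1{|S|}\sum_{g\in S}\mathcal E_g\le\frac{C\delta}{|S|}\sum_{g\in S}M_g^2+\rho,
\qquad \rho=\frac{CL}{\tau}\sqrt{\frac{pq\log K}{n}}. \tag{5.1}$$
*If $K\ge64pq\log K$, one may take $\rho=4\lambda L\sqrt{pq}/\tau$.*

For Algorithm 1, take $S$ to be the set of all groups. With the safeguard, take $S=\{g\}$ to get
$$\mathcal E_g\le\frac C\tau\,M_g^2\sqrt{\frac{pq\log(GK)}n}\qquad\text{for all }g.$$
XL's sketch uses improvement in each separate group when it bounds their term (5.2). Under that premise we recover their inequality in two regimes.

**Corollary 5.1.** *In Theorem 5.1, suppose that $\tau\ge1/2$ and that $(D,\alpha)$ improves on every singleton. Then (XL) holds in either of these cases:*

*(i) $\min(p,q)$ is bounded, with $C$ also depending on the bound;*

*(ii) $K\ge64pq\log K$ and $\lambda\le\sqrt{(\log K)/(n\min(p,q))}$.*

Indeed, $pq\le(p+q)\min(p,q)$, so $\rho\le CL\delta$ in both cases. The range $1/2\le\tau\le1$ is the one XL recommend.

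### 5.2. Optimistic Analysis

The learning step can also restore the original rate. Call an entry *private* to group $g$ if $g$ is the only group with a nonzero coefficient on it. Call $(D,\alpha)$ a *fixed point* if it is optimal for both steps of Algorithm 1.

**Theorem 5.2.** *Assume A1–A3 and $K\ge2$. With probability at least $1-1/K$, at every fixed point, every group with a private entry satisfies*
$$\mathcal E_g\le CM_g^2\delta+\lambda L/\tau .$$

For $\tau\ge1/2$ and $\lambda\le\sqrt{(\log K)/n}$, this gives the bound in (XL) for those groups, in all dimensions and from any initialization. When $G=1$, it covers every fixed point with $\alpha\ne0$.

### 5.3. Proofs

We use one standard random matrix estimate (Davidson & Szarek, 2001, Theorem II.13). If $Z$ is an $n\times m$ standard Gaussian matrix with $n\ge m$, then with probability at least $1-2e^{-t^2/2}$ all its singular values lie within $\sqrt m+t$ of $\sqrt n$. On that event,
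$$\|Z^{\mathsf T}Z/n-I\|_2\le2\epsilon+\epsilon^2,\qquad\epsilon=(\sqrt m+t)/\sqrt n. \tag{5.2}$$

Feasibility gives $\|\widehat B^{(g)}\|_*\le M_g$. The normal equations then give
$$\mathcal E_g=\mathbb E_X\|(\widehat B^{(g)}-B^{*(g)})X^{(g)}\|_2^2\le4\sigma M_g^2 .$$
Both theorems therefore hold when $\delta>1$, and we assume $\delta\le1$.

**Lemma 5.1.** *With probability at least $1-1/(2K)$, for all $g$, all $M\ge1$, and all $A,B$ of nuclear norm at most $M$,*
$$R_g(B)-R_g(A)\le\widehat R_g(B)-\widehat R_g(A)+90\sigma M^2\delta .$$

*Proof.* Let $\Delta$ be the empirical second moment matrix of $(X^{(g)},Y^{(g)})$ minus its expectation. Apply (5.2) with $m=p+q$ and $t^2=2\log(4GK)$, so that $\epsilon\le3\delta$. A union bound gives $\|\Delta\|_2\le15\sigma\delta$ in all groups, with the stated probability. Expanding the square,
$$\widehat R_g(B)-R_g(B)=\operatorname{tr}\Delta_{YY}-2\langle B,\Delta_{YX}\rangle+\langle B^{\mathsf T}B,\Delta_{XX}\rangle .$$
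The first term does not depend on $B$. The other two total at most $(2M+M^2)\|\Delta\|_2\le45\sigma M^2\delta$ in absolute value. Subtract the same identity for $A$. ∎

**Lemma 5.2.** *Let $d=pq$, and suppose $K\ge2$ and $K\ge64d\log K$. With probability at least $1-1/(2K)$, every $B\in\mathbb R^{q\times p}$ can be written as $\sum_ka_kW_k$ with $\|a\|_1\le4\sqrt d\,\|B\|_F$.*

*Proof.* For $u$ uniform on the sphere of $\mathbb R^q$ and $P\succeq0$,
$$\mathbb E\,u^{\mathsf T}Pu=\frac{\operatorname{tr}P}q,\qquad
\mathbb E(u^{\mathsf T}Pu)^2=\frac{(\operatorname{tr}P)^2+2\operatorname{tr}P^2}{q(q+2)}\le\frac{3(\operatorname{tr}P)^2}{q^2}.$$
Fix $T$ with $\|T\|_F=1$ and let $\xi=\langle T,W_k\rangle=u_k^{\mathsf T}Tv_k$. Applying these formulas to $u_k$ and then to $v_k$ gives $\mathbb E\xi^2=1/d$ and $\mathbb E\xi^4\le9/d^2$. By the Paley–Zygmund inequality,
$$\mathbb P\big(|\xi|\ge1/(2\sqrt d)\big)\ge(3/4)^2/9=1/16 .$$

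The Frobenius unit sphere has a $1/(4\sqrt d)$-net of size at most $(1+8\sqrt d)^d\le K^d$. Except with probability $K^de^{-K/16}\le K^{-3d}\le1/(2K)$, every net point $T$ has $\max_k|\langle T,W_k\rangle|\ge1/(2\sqrt d)$.

Since $\|W_k\|_F=1$, every unit $T$ then has $\max_k|\langle T,W_k\rangle|\ge1/(4\sqrt d)$. This maximum is the support function of $\operatorname{conv}\{\pm W_k\}$. That set therefore contains the ball of radius $1/(4\sqrt d)$, which is the claim. ∎

*Proof of Theorem 5.1.* For each $g$ we choose $a$ so that $A=\sum_ka_kD^{\rm init}_k$ satisfies
$$\|A\|_*\le L,\qquad R_g(A)-R_g(B^{*(g)})+\lambda\|a\|_1\le\rho. \tag{5.3}$$

- If $K\ge64pq\log K$, Lemma 5.2 gives $A=B^{*(g)}$ with $\lambda\|a\|_1\le4\lambda L\sqrt{pq}/\tau$.
- Otherwise $n\le K<64pq\log K$. Take $a=0$. The normal equations give
$$R_g(0)-R_g(B^{*(g)})=\langle B^{*(g)},\mathbb E\,Y^{(g)}X^{(g)\mathsf T}\rangle\le\sigma L\le8\sigma L\sqrt{pq\log K/n}.$$

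Now apply Lemma 5.1 to $A$ and $\widehat B^{(g)}$, and use (5.3):
$$\begin{aligned}
\mathcal E_g&\le\widehat R_g(\widehat B^{(g)})-\widehat R_g(A)-\lambda\|a\|_1+90\sigma M_g^2\delta+\rho\\
&\le F_g(D,\alpha^{(g)})-F_g^{\rm init}+90\sigma M_g^2\delta+\rho .
\end{aligned}$$
Average over $S$. The two lemmas together fail with probability at most $1/K$. ∎

*Proof of Theorem 5.2.* Let entry $k$ be private to $g$, and put $\Gamma=-\nabla\widehat R_g(\widehat B^{(g)})$. Optimality of the encoding gives
$$\alpha_j^{(g)}\langle\Gamma,D_j\rangle=\lambda|\alpha_j^{(g)}|\quad\text{for all }j,$$
so $\langle\Gamma,\widehat B^{(g)}\rangle\ge0$.

Only group $g$ uses $D_k$. Optimality of the dictionary therefore says that $D_k$ maximizes $\alpha^{(g)}_k\langle\Gamma,\cdot\rangle$ on the nuclear ball of radius $\tau$. Hence $\tau\|\Gamma\|_2=\lambda$. By convexity,
$$\widehat R_g(\widehat B^{(g)})-\widehat R_g(B^{*(g)})\le\langle\Gamma,B^{*(g)}-\widehat B^{(g)}\rangle\le\lambda L/\tau .$$
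Lemma 5.1 finishes the proof. ∎

## 6. Counterexamples

Throughout this section $K=n\to\infty$ and $\lambda=\sqrt{(\log n)/n}$. All groups share one standard Gaussian design, and $Y^{(g)}=B^{*(g)}X$ with $B^{*(g)}$ of rank at most one and norm at most one. All of XL's hypotheses hold, with $\sigma=2$ and $r=1$.

We use the lasso optimality condition at zero: the encoding step has the unique solution $\alpha^{(g)}=0$ if
$$|\langle\nabla\widehat R_g(0),D_k\rangle|<\lambda\quad\text{for all }k. \tag{6.1}$$

### 6.1. Small Scales

Let $p=q=G=1$ and $Y=LX$, with $(L,\tau)$ equal to $(1,\lambda/4)$ or $(\lambda/4,1)$. With probability tending to one, $n^{-1}\sum_iX_i^2<2$, and then (6.1) holds for every feasible dictionary. The excess risk is $L^2$, while (XL) gives $o(L^2)$. So the bound must depend on $\tau$, and $L$ cannot be arbitrarily small.

### 6.2. High Dimensions

The failure persists at unit scale.

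**Proposition 6.1.** *Let $L=\tau=1$, let $p=q\to\infty$ through powers of two, and let $n=\lfloor p^2/(1000\log p)\rfloor$. There are instances with $\delta\to0$ in which the following hold with probability tending to one.*

*(a) For every feasible dictionary of size $K$, even one chosen from the data, the encoding step gives $\alpha^{(g)}=0$ and $\mathcal E_g=1$ in all but a fraction $1/n$ of the groups.*

*(b) In an instance with $G=1$, Algorithm 1 returns $\alpha=0$ and has excess risk $1$.*

Part (a) shows that no initialization, tie rule or global optimization can rescue (XL). In part (b), $\rho=O(\log p)$. Thus $\rho$ in (5.1) cannot be reduced, uniformly in the parameters, by more than a logarithmic factor.

*Proof.* Let $m=\lceil\log n\rceil$. Evaluate each polynomial of degree less than $2m$ over $\mathbb F_p$ at all $p$ field elements, and apply a fixed balanced map $\mathbb F_p\to\{\pm p^{-1/2}\}$. This gives a list $U$ of $p^{2m}$ unit vectors. By interpolation, any $2m$ coordinates of a uniform member of $U$ are independent symmetric signs, scaled by $p^{-1/2}$.

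Make one group with $B^*=uv^{\mathsf T}$ for each $(u,v)\in U\times U$. Then $G=p^{4m}$ and $\delta^2=O(\log^3p/p)$.

For uniform $u\in U$, Khintchine's inequality gives
$$\mathbb E\langle u,w\rangle^{2m}\le(2m-1)!!\,p^{-m}\|w\|_2^{2m}\le(m/p)^m\|w\|_2^{2m}.$$
Only $2m$-wise independence is needed, since the left side involves moments of degree $2m$. Apply this to $u$, and then to $v$ and each row of a matrix $T$. The triangle inequality in $L^m$ gives
$$\mathbb E(u^{\mathsf T}Tv)^{2m}\le(m/p)^m\,\mathbb E\|Tv\|_2^{2m}\le(m/p)^{2m}\|T\|_F^{2m}.$$

By (5.2), the sample covariance $\widehat\Sigma$ of the design has spectral norm at most $2$ with probability tending to one. Fix such data and any feasible dictionary. For the group $(u,v)$,
$$\langle\nabla\widehat R(0),D_k\rangle=-2u^{\mathsf T}D_k\widehat\Sigma v,\qquad\|D_k\widehat\Sigma\|_F\le2 .$$
By Markov's inequality and a union bound, the fraction of groups violating (6.1) is at most
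$$K\Big(\frac{4m}{p\lambda}\Big)^{2m}\le Ke^{-2m}\le\frac1n .$$
Here we used $4m/(p\lambda)\le8\sqrt{n\log n}/p\le8/\sqrt{500}<1/e$. This proves (a).

For (b), apply this estimate to $D^{\rm init}$ and average over the design and the initialization. Some fixed pair $(u,v)$ satisfies (6.1) with probability $1-o(1)$. Use that pair as the only group. The first encoding is zero, so the learning objective is constant. The dictionary does not move, and the algorithm stops. ∎

The dimension error enters XL's argument through their Proposition 5.1. The squared norms of the projections of the $pq$ matrices $e_ie_j^{\mathsf T}$ onto the span of $K$ entries sum to at most $K$. When $K=o(pq)$, most of these matrices are therefore at distance $1-o(1)$ from that span. For $p=q$, $G=pq$ and $K=n=\lfloor p^{3/2}\rfloor$, that proposition promises an error tending to zero for all of them.

### 6.3. A Neglected Group

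Without the safeguard, the average in (5.1) cannot be replaced by a maximum.

**Proposition 6.2.** *Let $L=\tau=p=1$ and $q=\lceil2400\log n\rceil$. There are instances with $\delta,\rho\to0$ in which the following holds with probability tending to one. From the second encoding step onward, Algorithm 1 has $M_g=1$ for all $g$, and $\mathcal E_g=1$ for one group.*

*Proof.* Since $p=1$, the entries $D_k$ are vectors in the unit ball of $\mathbb R^q$. Take a $0.05$-net of the unit ball of $e_q^\perp$ with at most $41^q$ points. For each net point $w$, make $n^3$ *ordinary* groups with $B^*=\lambda w$. Add one *special* group with $B^*=e_q$. Then $\log G=O(\log n)$, so $\delta,\rho\to0$.

Put $s=n^{-1}\sum_iX_i^2$, so that $\widehat R_g(B)=s\|B-B^{*(g)}\|_2^2$. A uniform unit vector has inner product exceeding $t$ in absolute value with a fixed unit vector with probability at most $2e^{-qt^2/2}$. Hence, with probability tending to one, $0.9\le s\le1.1$ and the initial entries satisfy
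$$|\langle D_k,e_q\rangle|\le0.05,\qquad|\langle D_k,D_l\rangle|\le0.05\quad(k\ne l).$$

*First encoding.* For each $k$, choose a net point $w$ with $\|w-D_k\|_2\le0.1$, and put
$$t=\langle w,D_k\rangle-1/(2s)\in[1/3,1].$$
Then $2s\langle w-tD_k,D_k\rangle=1$. For $l\ne k$,
$$2s|\langle w-tD_k,D_l\rangle|\le2.2\,(0.1+0.05)<1 .$$
These are the lasso optimality conditions, strict off the support. So the $n^3$ groups attached to $w$ have the unique code $\lambda te_k$.

*First learning step.* Let $z\in\mathbb R^K$ list the last coordinates of the entries. The objective depends on $z$ only through a positive multiple of
$$Q(z)=\sum_g\big(\langle B^{*(g)},e_q\rangle-\langle\alpha^{(g)},z\rangle\big)^2 .$$
Replacing $z$ by zero preserves feasibility, and $Q(0)=1$. Every minimizer therefore has $n^3\lambda^2\|z\|_2^2/9\le Q(z)\le1$. For large $n$, this gives $\|z\|_2\le\lambda/3$.

*Later steps.* While $\|z\|_2\le\lambda/3$, the special group satisfies (6.1), so its code is zero and its excess risk is $1$.

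Let $z'$ be the last coordinates after the next learning step. Since the special code is zero, replacing $z'$ by $\theta z'$ with $0\le\theta\le1$ does not increase $Q$. It thus gives another minimizer. The tie rule forces $\|z'-z\|_2\le\|\theta z'-z\|_2$. Letting $\theta\uparrow1$ gives $\langle z',z'-z\rangle\le0$, so $\|z'\|_2\le\|z\|_2$. By induction, the special code stays zero.

Finally, every encoding of an ordinary group satisfies $\lambda\|\alpha^{(g)}\|_1\le\widehat R_g(0)\le1.1\lambda^2$. Hence $M_g=1$ for all groups when $n$ is large. ∎
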